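\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cto}{\rightrightarrows}

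\title{A sharp universal operator approximation theorem\\ for encoder-decoder architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gödeke and Fernsel proved that, under encoder-decoder approximation properties (EDAPs) of the input and output spaces, every continuous operator is the limit of one sequence of encoder-decoder architectures, uniformly on all compact sets. We give necessary and sufficient conditions for this conclusion. Suppose that the input or the output space is an absolute neighborhood retract. Then encoders on a separable metric space, combined with admissible decoders, are universal if and only if they satisfy a local separation condition. This condition asks for neither continuity nor a reconstruction of the input. A Polish output space has decoders that work with all such encoders if and only if it is an absolute retract. For linear encoders the criterion becomes a norming condition, which yields explicit network classes that are dense but not sequentially dense. We also show that Wasserstein spaces over arbitrary complete separable metric spaces and Skorohod spaces have the output-EDAP, answering two questions of Gödeke and Fernsel. Finally, contrary to their expectation, low-rank MIONets can be chosen independently of the compact set.
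\end{abstract}

\section{Introduction}
Operator learning replaces a continuous mapping $G:\X\to\Y$ between spaces of functions, measures or paths by a model with finitely many parameters. Many such models, among them DeepONets \cite{ChenChen,Lu} and MIONets \cite{Jin}, have the form
\[
 D\circ\varphi\circ E .
\]
The encoder $E:\X\to\R^k$ takes $k$ measurements of the input, a network $\varphi:\R^k\to\R^m$ processes them, and the decoder $D:\R^m\to\Y$ produces the output. The encoder is often dictated by the available sensors, and $\Y$ by the application. It is therefore useful to know exactly which encoders and which output spaces allow every continuous operator to be approximated.

\subsection{Related work on operator approximation theory}
Following \cite{GF}, we distinguish two statements about a class $S$ of mappings $\X\to\Y$.
\begin{itemize}
\item[\textbf{(A)}] For each $G\in\CC(\X,\Y)$ and each compact $K\subseteq\X$, some sequence in $S$ tends to $G$ uniformly on $K$.
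\item[\textbf{(B)}] For each $G\in\CC(\X,\Y)$, one sequence in $S$ tends to $G$ uniformly on all compact $K\subseteq\X$.
\end{itemize}

\textbf{One compact set at a time.}
Statement (A) goes back to Chen and Chen \cite{ChenChen}. Kovachki et al.\ \cite[Lemma 22]{Kovachki} proved it for Banach spaces with the approximation property, and Oliveira and Pestov \cite{OP} for all locally convex spaces. Metric and quasi-Polish spaces are treated in \cite{Kratsios,Galimberti}, and $2$-Wasserstein spaces in \cite{Wang}. Kratsios and Bilokopytov \cite{KB} studied which fixed feature and readout maps preserve (A).

\textbf{One sequence for all compact sets.}
Schwab, Stein and Zech \cite{SSZ} obtained (B) for Riesz bases of Hilbert spaces. Our starting point is the theorem of Gödeke and Fernsel \cite[Theorem 4.5]{GF}. It gives (B) for metric spaces whose identity mappings are limits of suitable encoder-decoder pairs, hypotheses called the input- and output-EDAP. Zhu and Jin \cite{ZhuJin} use reconstruction hypotheses of a similar kind for general state sets. Liu and Shen \cite[Theorem 3.16]{LiuShen} characterize the separable Banach spaces that admit expansions in fixed nonlinear coordinates, converging uniformly on compact sets, with a common gauge bound on the partial sums. All these results rest on a reconstruction of the input, and they do not provide a criterion for a prescribed sequence of encoders.

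\textbf{Regularization and retracts.}
Two classical subjects enter our results. By work of Vinokurov, Petunin and Plichko, norming subspaces decide whether the inverse of an injective linear operator can be regularized; see \cite{VGP}. Our linear criterion is an analogue for finitely many measurements. On the output side we use the theory of retracts \cite{Dugundji,Hanner,Hu}. Approximative versions of retracts were studied by Clapp \cite{Clapp}, among others.

\subsection{Contribution}
Call sequences of encoders and decoders \emph{universal} if the conclusion of \cite[Theorem 4.5]{GF} holds for them (Definition \ref{def:universal}). Our results are the following.
\begin{itemize}
\item \textbf{An exact condition on the encoders.}\\
We introduce \emph{resolving} encoders, which eventually keep the codes of points near $x$ apart from the codes of points near any distant $x'$. Our main Theorem \ref{thm:main} shows that this property is necessary for universality, and that it is sufficient if $\X$ or $\Y$ is an absolute neighborhood retract. The normed, Fréchet, Wasserstein and Skorohod spaces of \cite{GF} are all of this kind. The condition is strictly weaker than what the input-EDAP demands of encoders. It passes to arbitrary subsets, and every separable metric space carries Lipschitz encoders satisfying it.

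\item \textbf{An exact condition on the output space.}\\
A Polish space has decoders that are universal with all resolving encoders if and only if it is an absolute retract (Theorem \ref{thm:output}).

\item \textbf{A complete answer for linear architectures.}\\
For linear encoders $E_n$ and decoders $D_n$ on separable normed spaces, universality means that the ranges of $D_n$ become dense and that $\liminf_n\dist(x,\ker E_n)\ge c\|x\|$ for some $c>0$ (Theorem \ref{thm:linear}). It was shown in \cite[Theorem 2.11]{GF} that (A) and (B) differ for abstract sets of mappings. We find that they already differ for ordinary networks fed with linear measurements.

\item \textbf{Wasserstein spaces, Skorohod spaces and MIONets.}\\
The output-EDAP was left open in \cite[Section 3.2]{GF} for Wasserstein spaces over non-compact domains and for Skorohod spaces. Theorems \ref{thm:wasserstein} and \ref{thm:skorohod} establish it in both cases. Theorem \ref{thm:mionet} proves (B) for low-rank MIONets with several inputs, which \cite[Section 5.1.2]{GF} suspected to be impossible in general.
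\end{itemize}

\subsection{Outline}
Section \ref{sec:topology} develops the topological tools. Section \ref{sec:properties} defines our conditions on encoders and decoders and verifies them in examples. The characterizations are proved in Section \ref{sec:main} and applied to DeepONets and MIONets in Section \ref{sec:applications}.

\subsection{Notation}
All spaces are non-empty and all vector spaces are real. Complex coordinates are covered by identifying $\mathbb{C}^k$ with $\R^{2k}$. Metrics are denoted by $d$, open balls by $B_r(x)$, the Euclidean norm by $|\cdot|$, and $t_+=\max\{t,0\}$. The distance of two sets is the infimum of the distances of their points, and $\dist(x,\emptyset)=\infty$. Finite products carry the maximum metric and $\R^\N$ the product topology. We write $\Delta_n\subset\R^n$ for the probability simplex and $\Pi_n:\R^n\to\Delta_n$ for the Euclidean projection, which is $1$-Lipschitz. Finally, $G_n\cto G$ means uniform convergence on every compact set.

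\section{Perspective from the theory of retracts}\label{sec:topology}
We first give a local description of the convergence in (B). We then prove three criteria for a space to be an absolute retract.

\subsection{Continuous convergence}
The next lemma is standard, and we use it throughout. It shows in particular that $G_n\cto G$ depends only on the topologies when $G$ is continuous.

\begin{lemma}\label{lem:cc}
Let $\X,\Y$ be metric spaces, $G\in\CC(\X,\Y)$, and let $G_n:\X\to\Y$ be arbitrary mappings. The following are equivalent.
\begin{enumerate}[(i)]
\item $G_n\cto G$.
\item $G_n(x_n)\to G(x)$ whenever $x_n\to x$.
\item For all $x\in\X$ and $\varepsilon>0$ there is a neighborhood $U$ of $x$ with $G_n(U)\subseteq B_\varepsilon(G(x))$ for all large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying (i) to the compact set $\{x\}\cup\{x_n:n\in\N\}$ gives (ii). If (iii) fails, there are $n_1<n_2<\dots$ and $x_{n_k}\to x$ with $d(G_{n_k}(x_{n_k}),G(x))\ge\varepsilon$. Putting $x_n=x$ for the other indices contradicts (ii). Given (iii), shrink $U$ so that also $G(U)\subseteq B_\varepsilon(G(x))$. Covering a compact set by finitely many such $U$ gives (i).
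\end{proof}

\subsection{Absolute retracts}
\begin{definition}[ANR and AR]
A metric space $\Y$ is an \emph{absolute neighborhood retract} (ANR) if, whenever it is embedded as a closed subset of a metric space $\Z$, there are an open set $O\supseteq\Y$ and a continuous $\rho:O\to\Y$ with $\rho=\id$ on $\Y$. It is an \emph{absolute retract} (AR) if one can always take $O=\Z$.
\end{definition}

We use two classical facts.
\begin{enumerate}[(F1)]
\item Every metric space is isometric to a closed subset of a normed space \cite{AE}. For a separable metric space, the normed space can be taken separable by passing to the linear span.
\item Retracts of normed spaces are ARs, and finite products of ARs are ARs \cite{Dugundji,Hu}.
\end{enumerate}
So $\Y$ is an AR as soon as it is a retract of the normed space in (F1).

\begin{definition}[Locally convex set]
A \emph{locally convex set} is a convex subset $\Y$ of a vector space, equipped with a metric, such that every point has a base of convex neighborhoods and $\Delta_k\ni t\mapsto\sum_i t_iy_i$ is continuous for all $y_1,\dots,y_k\in\Y$.
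\end{definition}

Convex subsets of normed and Fréchet spaces are examples. The following is Dugundji's argument \cite{Dugundji}.

\begin{lemma}\label{lem:convexAR}
Every locally convex set $\Y$ is an AR.
\end{lemma}
\begin{proof}
Embed $\Y$ in $\Z$ by (F1). The open sets $\{z:\|z-y\|<2\dist(z,\Y)\}$, $y\in\Y$, cover $\Z\setminus\Y$. Take a subordinate locally finite partition of unity $(\pi_y)$. Put $\rho=\id$ on $\Y$ and $\rho(z)=\sum_y\pi_y(z)y$ elsewhere, where the combination is formed in the convex set $\Y$. Then $\rho$ is continuous off $\Y$. If $y_0\in\Y$ and $\pi_y(z)>0$, then $\|y-y_0\|\le3\|z-y_0\|$. Since $y_0$ has small convex neighborhoods, $\rho$ is continuous at $y_0$.
\end{proof}

For Skorohod spaces we need a criterion without convexity. It is a variant of Hanner's domination theorem \cite{Hanner}.

\begin{lemma}\label{lem:scale}
Let $\Y$ be a metric space. Let $E_h:\Y\to\R^\N$ and $D_h:\R^\N\to\Y$ be jointly continuous in their argument and in $h\in(0,1]$. Assume that $D_{h_n}(E_{h_n}(y_n))\to y$ whenever $y_n\to y$ and $h_n\to0$. Then $\Y$ is an AR.
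\end{lemma}
\begin{proof}
Embed $\Y$ in $\Z$ by (F1). Extend each coordinate of $(y,h)\mapsto E_h(y)$ to $\Z\times(0,1]$ by Tietze's theorem and put $\Phi(z,h)=D_h(E_h(z))\in\Y$. The function $\theta(y,h)=\|\Phi(y,h)-y\|$, with $\theta(y,0)=0$, is continuous on $\Y\times[0,1]$. Extend it continuously to $\Z\times[0,1]$. For $k\ge1$ let
\[
 F_k=\big\{z\in\Z:\ \|\Phi(z,h)-z\|\ge\theta(z,h)+h\text{ for some }h\in[2^{-k},1]\big\}.
\]
These sets are closed, increasing and disjoint from $\Y$. Choose continuous $u_k:\Z\to[0,1]$ that vanish exactly on $\Y$ and equal $1$ on $F_k$, and put $h(z)=\sum_{k\ge1}2^{-k}u_k(z)$.

Let $z\notin\Y\cup F_1$, and let $k\ge1$ be minimal with $h(z)\ge2^{-k}$. If $z\in F_k$, then $k\ge2$ and $h(z)\ge\sum_{j\ge k}2^{-j}=2^{1-k}$, contrary to minimality. Hence $z\notin F_k$, and so
\[
 \|\Phi(z,h(z))-z\|<\theta(z,h(z))+h(z).
\]
The right side tends to $0$ as $z$ approaches a point of $\Y$. Thus $z\mapsto\Phi(z,h(z))$ on $\Z\setminus\Y$, extended by the identity on $\Y$, is a retraction.
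\end{proof}

\subsection{Asymptotic retractions versus retractions}
The third criterion will give the necessity in Theorem \ref{thm:output}. Its proof uses successive corrections in a complete space, a familiar device in extension and selection theory.

\begin{theorem}\label{thm:asymptotic}
Let $\Y$ be a closed subset of a Banach space $\Z$. Let $r_n:\Z\to L_n$ be continuous mappings into compact sets $L_n\subseteq\Y$ such that, for every $y\in\Y$,
\begin{equation}\label{eq:asymptotic}
 r_n(z)\to y\quad\text{as } (z,n)\to(y,\infty),\ z\in\Z .
\end{equation}
Then $\Y$ is a retract of $\Z$, and hence an AR.
\end{theorem}
\begin{proof}
Covering a compact $K\subseteq\Y$ by finitely many small balls, we obtain from \eqref{eq:asymptotic} the following. For each $\varepsilon>0$ there is $\alpha>0$ such that, for all large $m$, we have $\|r_m(z)-z\|\le\varepsilon$ whenever $\dist(z,K)\le\alpha$.

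\textbf{Step 1.} We claim that for every compact $K\subseteq\Y$ and $n\in\N$ there are $m\ge n$ and a continuous $q:\Z\to\Y$ with
\begin{equation}\label{eq:q}
 q=\id\text{ on }K,\qquad \|q(z)-z\|\le\|r_m(z)-z\|+1/n\quad(z\in\Z).
\end{equation}
Put $\alpha_0=1/n$. For $k\ge0$ choose $0<\alpha_{k+1}\le\alpha_k/2$ and $N_k$ such that
\begin{equation}\label{eq:alpha}
 \|r_m(z)-z\|\le\alpha_k/2\quad\text{if }\dist(z,K)\le\alpha_{k+1}\text{ and }m\ge N_k.
\end{equation}
For $k\ge1$ choose successively $m_k\ge\max\{n,N_{k-1},N_{k+1}\}$ so that $r_{m_{k+1}}$ moves each point of $L_{m_k}$ by at most $\alpha_k$. Define
\[
 u_k(z)=\big(1-\dist(z,K)/\alpha_{k+2}\big)_+,\qquad s_k(z)=u_k(z)z+(1-u_k(z))r_{m_k}(z).
\]
Then $s_k$ fixes $K$ pointwise and $\|s_k(z)-z\|\le\|r_{m_k}(z)-z\|$. If $u_k(z)=0$, then $s_k(z)\in L_{m_k}$. Otherwise \eqref{eq:alpha} gives $\dist(s_k(z),K)\le\alpha_{k+2}+\alpha_{k+1}/2\le\alpha_{k+1}$. In both cases $s_k(z)$ lies within $\alpha_{k+1}$ of $\Y$, and $s_{k+1}$ moves it by at most $\alpha_k$.

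Since $\sum_{k\ge1}\alpha_k\le1/n$, the mappings $s_k\circ\dots\circ s_1$ converge uniformly to a continuous $q$ with $\|q(z)-s_1(z)\|\le1/n$. Its values lie in the closed set $\Y$, and \eqref{eq:q} holds with $m=m_1$.

\textbf{Step 2.} Let $q_n$ be given by Step 1 for $n$ and $K=L_n\cup L_{n+1}$. By \eqref{eq:q}, the sequence $(q_n)$ also satisfies \eqref{eq:asymptotic}. Define $H:\Z\times[1,\infty)\to\Y$ by
\[
 H(z,t)=q_n\big((n+1-t)\,r_n(z)+(t-n)\,r_{n+1}(z)\big),\qquad t\in[n,n+1].
\]
At an integer $t=n$ both formulas give $r_n(z)$, so $H$ is continuous. Moreover, $H(z,t)\to y$ as $(z,t)\to(y,\infty)$ with $y\in\Y$. Hence $z\mapsto H(z,1+1/\dist(z,\Y))$, extended by the identity on $\Y$, is a retraction.
\end{proof}

\section{Approximation properties}\label{sec:properties}
We first recall the hypotheses of \cite{GF}. The \emph{input-EDAP} of $\X$ asks for mappings $E_n:\X\to\R^{k(n)}$ and continuous $D_n^\X:\overline{E_n(\X)}\to\X$ with $D_n^\X\circ E_n\cto\id$. It also asks for radii $r(n)$ such that, on each compact set, $|E_n|\le r(n)$ for all large $n$. The \emph{output-EDAP} of $\Y$ asks for uniformly continuous decoders that are admissible in the following sense.

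\begin{definition}[Admissible decoders]
Continuous mappings $D_n:\R^{m(n)}\to\Y$ are \emph{admissible} if there are continuous $E_n^\Y:\Y\to\R^{m(n)}$ with $D_n\circ E_n^\Y\cto\id$.
\end{definition}

Every separable metric space has the input-EDAP: encode $x$ by the index of a nearest point among the first $n$ terms of a dense sequence. The real question on the input side is therefore which encoders may be used. The answer is given by the next definition, in which no decoder appears.

\begin{definition}[Resolving encoders]\label{def:resolving}
Let $\X$ be a separable metric space. A sequence of arbitrary mappings $E_n:\X\to\R^{k(n)}$ is \emph{resolving} if for all $x\in\X$ and $\varepsilon>0$ there is an open neighborhood $U$ of $x$ such that:
\begin{enumerate}[(R1)]
\item $E_n(U)$ is bounded for all large $n$;
\item every $x'$ with $d(x,x')\ge\varepsilon$ has a neighborhood $U'$ with $\dist(E_n(U),E_n(U'))>0$ for all large $n$.
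\end{enumerate}
\end{definition}

The index from which (R2) holds may depend on $x'$, but $U$ may not. Neither the bounds nor the distances need to be uniform in $n$.

\begin{lemma}\label{lem:resolving}
Let $\X$ be a separable metric space.
\begin{enumerate}[(i)]
\item If $(p_i)$ is dense in $\X$, the \emph{distance encoders} $E_n(x)=(\min\{1,d(x,p_i)\})_{i\le n}$ are resolving.
\item Restrictions of resolving encoders to any subset are resolving. If $(E_n^{(j)})$ is resolving on $\X_j$ for $j\le N$, then $(x_j)_j\mapsto(E_n^{(j)}(x_j))_j$ is resolving on $\X_1\times\dots\times\X_N$.
\item For resolving $(E_n)$ there are radii $r(n)$ such that $|E_n(x_n)|\le r(n)$ for all large $n$ whenever $(x_n)$ converges.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We may assume $\varepsilon\le1$. Take $U=B_{\varepsilon/5}(x)$, $U'=B_{\varepsilon/5}(x')$ and $p_i\in U$. The $i$-th coordinate is below $2\varepsilon/5$ on $U$ and above $3\varepsilon/5$ on $U'$.

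(ii) For a subset, intersect the neighborhoods with it. For a product, let $U$ be the product of the neighborhoods for $x_j$ and $\varepsilon$. If $d(x,x')\ge\varepsilon$, then $d(x_j,x_j')\ge\varepsilon$ for some $j$, and the $j$-th encoders give (R2).

(iii) Cover $\X$ by countably many open sets $U_i$ satisfying (R1). Let $r(n)$ bound those of $E_n(U_1),\dots,E_n(U_n)$ that are bounded.
\end{proof}

\begin{remark}
Encoders from the input-EDAP are resolving, by \cite[Theorem 4.5]{GF} with $\Y=\R$ and Theorem \ref{thm:main}(i) below. The converse is false. The inclusion of $\X=\mathbb{Q}\cap[0,1]$ into $\R$, taken as $E_n$ for all $n$, is resolving, while every continuous mapping $[0,1]\to\X$ is constant.
\end{remark}

On the output side, convexity reduces admissibility to a condition on ranges.

\begin{lemma}\label{lem:decoders}
Let $\Y$ be a locally convex set. Let $D_n:\R^{m(n)}\to\Y$ be continuous, and affine on a non-empty convex set $C_n$. If $\dist(y,D_n(C_n))\to0$ for every $y\in\Y$, then $(D_n)$ is admissible.
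\end{lemma}
\begin{proof}
Put $e_n(y)=\dist(y,D_n(C_n))+1/n$. The open sets $\{y:d(y,D_n(c))<e_n(y)\}$, $c\in C_n$, cover $\Y$. With a subordinate locally finite partition of unity $(\pi_c)$, define $E_n^\Y(y)=\sum_c\pi_c(y)c$. This mapping is continuous, and $D_n(E_n^\Y(y))$ is a convex combination of points within $e_n(y)$ of $y$. If $y_n\to y$, then $e_n(y_n)\le e_n(y)+d(y_n,y)\to0$. Local convexity gives $D_n(E_n^\Y(y_n))\to y$.
\end{proof}

\begin{theorem}\label{thm:AR-EDAP}
Every separable AR has the output-EDAP.
\end{theorem}
\begin{proof}
By (F1) there is a retraction $\rho$ of a separable normed space $\Z$ onto $\Y$. Let $(z_i)$ be dense in $\Z$. By Lemma \ref{lem:decoders} with $C_n=\Delta_n$, the decoders $D_n(c)=\sum_{i\le n}\Pi_n(c)_iz_i$ are admissible for $\Z$. Restricting their encoders to $\Y$ shows that the $\rho\circ D_n$ are admissible for $\Y$. Each is the composition of $\Pi_n$ with a continuous mapping on the compact set $\Delta_n$, hence uniformly continuous.
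\end{proof}

\subsection{Examples of normed spaces}
Lemma \ref{lem:decoders} covers linear decoders. For linear encoders, the resolving property depends only on the kernels.

\begin{proposition}\label{prop:norming}
Bounded linear encoders $E_n$ on a separable normed space $\X$ are resolving if and only if there is $c>0$ with
\begin{equation}\label{eq:norming}
 \liminf_{n\to\infty}\dist(x,\ker E_n)\ge c\|x\|\qquad\text{for all }x\in\X .
\end{equation}
\end{proposition}
\begin{proof}
Write $q_n=\dist(\cdot,\ker E_n)$, a seminorm dominated by the norm. If $(E_n)$ is resolving, take $U\supseteq B_c(0)$ for $x=0$ and $\varepsilon=1$. For a unit vector $x'$ and large $n$ we have $E_nx'\notin E_n(B_c(0))$, that is, $q_n(x')\ge c$.

Conversely, assume \eqref{eq:norming} and let $\|x-x'\|\ge\varepsilon$. Let $U$ and $U'$ be the open balls of radius $c\varepsilon/4$ around $x$ and $x'$. Then (R1) holds. For large $n$ we have $q_n(x-x')\ge3c\varepsilon/4$, so $q_n\ge c\varepsilon/4$ on $U-U'$. As $\X/\ker E_n$ is finite-dimensional, there is $\kappa_n>0$ with $|E_nv|\ge\kappa_nq_n(v)$ for all $v$. This gives (R2).
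\end{proof}

\subsection{Examples of metric spaces}
\subsubsection{Wasserstein spaces}
Let $\PP_p(\Omega)$ be the space of Borel probability measures on $\Omega$ with finite $p$-th moment, equipped with the Wasserstein distance $W_p$. For compact $\Omega$, its output-EDAP is proved in \cite{GF}.

\begin{theorem}\label{thm:wasserstein}
Let $\Omega$ be a complete separable metric space with a dense sequence $(\omega_i)$, and let $1\le p<\infty$. Then $\PP_p(\Omega)$ is an AR and has the output-EDAP with the decoders $D_n(c)=\sum_{i\le n}\Pi_n(c)_i\delta_{\omega_i}$.
\end{theorem}
\begin{proof}
Mixing couplings shows that $W_p^p$ is jointly convex, so balls are convex. Leaving the common mass in place also gives
\[
 W_p^p\Big(\sum_is_i\mu_i,\sum_it_i\mu_i\Big)\le\sum_i|s_i-t_i|\cdot\max_{j,l}W_p^p(\mu_j,\mu_l),\qquad s,t\in\Delta_k .
\]
Thus $\PP_p(\Omega)$ is a locally convex set, and each $D_n$ is Hölder continuous. Finite mixtures of the $\delta_{\omega_i}$ are dense in $\PP_p(\Omega)$ \cite[proof of Theorem 6.18]{Villani}. Now apply Lemmas \ref{lem:convexAR} and \ref{lem:decoders}.
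\end{proof}

\subsubsection{Skorohod spaces}
Let $\DD(I)$ be the set of real càdlàg functions on $I$. The Skorohod topology on $\DD([0,T])$ is induced by
\[
 d_T(f,g)=\inf_\lambda\max\{\|\lambda-\id\|_\infty,\|f-g\circ\lambda\|_\infty\},
\]
where $\lambda$ ranges over the increasing homeomorphisms of $[0,T]$. This space and $\DD([0,\infty))$ are Polish. We use two descriptions of convergence in $\DD([0,\infty))$; see \cite[Sections 12 and 16]{Billingsley}.
\begin{enumerate}[(S1)]
\item $f_n\to f$ if and only if there are increasing homeomorphisms $\lambda_n$ of $[0,\infty)$ such that $\lambda_n\to\id$ uniformly and $f_n\circ\lambda_n\to f$ uniformly on bounded intervals.
\item If $f_n\to f$, then $d_T(f_n,f)\to0$ for every continuity point $T>0$ of $f$. Conversely, if $d_T(f_n,f)\to0$ for arbitrarily large $T$, then $f_n\to f$.
\end{enumerate}

Convexity is of no use here, because averaging two functions with nearby jumps splits the jump in two. We encode by cell averages and let the decoder reassemble each jump at a variable position inside its cell. This idea is borrowed from Harten's subcell resolution for conservation laws \cite{Harten}. The thresholding below makes the reconstruction continuous.

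\begin{definition}[Subcell decoder]
Let $h\in(0,1]$. For $f\in\DD([0,\infty))$ put
\[
 E_h(f)=\Big(\frac1h\int_{(j-1)h}^{jh}f(t)\,\mathrm{d}t\Big)_{j\ge1}.
\]
For $a\in\R^\N$ let $m_j=a_{j+1}-a_j$ if $j\ge1$ and $m_j=0$ if $j\le0$. Split $m_j=b_j+c_j$, where
\[
 b_j=\sign(m_j)\big(|m_j|-\max\{|m_{j-2}|,|m_{j+2}|\}\big)_+ .
\]
Call $j$ \emph{active} if $b_j\neq0$. Since $j$ and $j+2$ cannot both be active, each maximal block $B$ of consecutive active indices has one or two elements. Put
\[
 \tau_B=h\,\frac{\sum_{j\in B}j|b_j|}{\sum_{j\in B}|b_j|}.
\]
Let $\tau_j=\tau_B$ for $j\in B$, and $\tau_j=jh$ for inactive $j\ge0$. With $\chi(s)=\min\{1,s_+\}$, define
\[
 D_h(a)(t)=a_1+\sum_{j\ge1}c_j\,\chi(t/h-j)+\sum_{j\ge1}b_j\one_{[\tau_j,\infty)}(t).
\]
\end{definition}

By construction, $0=\tau_0<\tau_1\le\tau_2\le\dots$, distinct blocks have distinct $\tau_B$, and
\begin{equation}\label{eq:cj}
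 |\tau_j-jh|<h,\qquad |c_j|=\min\big\{|m_j|,\max\{|m_{j-2}|,|m_{j+2}|\}\big\}.
\end{equation}
On $[0,T]$ only the terms with $j<T/h+1$ contribute, and the $j$-th terms involve only $a_1,\dots,a_{j+4}$. Hence $D_h(E_h(f))$ on $[0,T]$ depends only on the restriction of $f$ to $[0,T+5h]$.

\begin{lemma}\label{lem:sk-cont}
The mappings $(f,h)\mapsto E_h(f)\in\R^\N$ and $(a,h)\mapsto D_h(a)\in\DD([0,\infty))$ are continuous.
\end{lemma}
\begin{proof}
By (S1), a convergent sequence $f_n\to f$ is locally uniformly bounded and converges at all continuity points of $f$, hence almost everywhere. Dominated convergence gives the first claim.

Let $(a^n,h_n)\to(a,h)$, and mark the quantities belonging to $(a^n,h_n)$ by a superscript $n$. Then $b_j^n\to b_j$ and $c_j^n\to c_j$ for each $j$. Fix $T>0$ different from all $\tau_B$. Only a fixed finite set of indices $j$ matters on $[0,T]$. There, the ramp sums converge uniformly to a continuous function, and the jump terms whose index is inactive for $a$ tend to zero uniformly.

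Let $B$ be a block of $a$. For large $n$ it lies in a block $B^n$ of $a^n$. An additional index of $B^n$ is adjacent to $B$, hence inactive for $a$, so its weight tends to zero. Therefore all $j\in B$ share the time $\tau^n_j=\tau^n_{B^n}$, and this time tends to $\tau_B$. For large $n$, let $\lambda_n$ be the piecewise linear homeomorphism of $[0,T]$ with nodes $\lambda_n(\tau_B)=\tau^n_{B^n}$ for $\tau_B<T$. Then $\lambda_n\to\id$ and $D_{h_n}(a^n)\circ\lambda_n\to D_h(a)$ uniformly on $[0,T]$. Now use (S2).
\end{proof}

\begin{lemma}\label{lem:sk-conv}
If $f_n\to f$ in $\DD([0,\infty))$ and $h_n\to0$, then $D_{h_n}(E_{h_n}(f_n))\to f$.
\end{lemma}
\begin{proof}
Fix a continuity point $T>0$ of $f$ and $\eta>0$. Choose a càdlàg step function $s$ with $|f-s|\le\eta/2$ on $[0,T+2]$, with jump times $0<t_1<\dots<t_k$ different from $T$ and successive values $v_0,\dots,v_k$. With $\lambda_n$ from (S1), the step function $s_n=s\circ\lambda_n^{-1}$ has jump times $\lambda_n(t_i)\to t_i$, and $|f_n-s_n|\le\eta$ on $[0,T+1]$ for large $n$. Once $5h_n\le1$, changing $f_n$ beyond $T+1$ does not affect its reconstruction on $[0,T]$. We may therefore assume $|f_n-s_n|\le\eta$ everywhere.

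Write $h=h_n$ and $a=E_h(f_n)$, and define $p_i$ by $\lambda_n(t_i)\in[(p_i-1)h,p_ih)$. For large $n$ we have $p_1\ge2$ and $p_{i+1}-p_i\ge4$. With $p_0=0$ and $p_{k+1}=\infty$,
\begin{equation}\label{eq:cells}
 |a_j-v_i|\le\eta\qquad\text{for }p_i<j<p_{i+1}.
\end{equation}
Hence $|m_j|\le2\eta$ unless $j\in\{p_i-1,p_i\}$ for some $1\le i\le k$. No two of these exceptional indices differ by $2$, so \eqref{eq:cj} gives $|c_j|\le2\eta$ for all $j$.

The step function $S=a_1+\sum_jm_j\one_{[\tau_j,\infty)}$ equals $a_j$ on $[\tau_{j-1},\tau_j)$. In
\[
 D_h(a)(t)-S(t)=\sum_jc_j\big(\chi(t/h-j)-\one_{[\tau_j,\infty)}(t)\big)
\]
only the at most two indices with $|t-jh|<h$ contribute. Thus $|D_h(a)-S|\le4\eta$.

It remains to control the values $a_p$ with $p=p_i$. We choose a time $\sigma_i$ as follows.
\begin{itemize}
\item If $p-1$ and $p$ are both active, then $[\tau_{p-1},\tau_p)$ is empty. Put $\sigma_i=\tau_p$.
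\item If $p-1$ is inactive, then $|a_p-a_{p-1}|=|c_{p-1}|\le2\eta$, so $|a_p-v_{i-1}|\le3\eta$. Put $\sigma_i=\tau_p$.
\item Otherwise $p$ is inactive. Then $|a_{p+1}-a_p|=|c_p|\le2\eta$, so $|a_p-v_i|\le3\eta$. Put $\sigma_i=\tau_{p-1}$.
\end{itemize}
Together with \eqref{eq:cells}, this shows that $S$ is uniformly within $3\eta$ of the step function $\tilde s_n$ with values $v_0,\dots,v_k$ and jump times $\sigma_i$. Since $|\sigma_i-\lambda_n(t_i)|\le2h_n$, we have $d_T(\tilde s_n,s)\to0$. Consequently,
\[
 \limsup_{n\to\infty}d_T\big(D_{h_n}(E_{h_n}(f_n)),f\big)\le4\eta+3\eta+\eta/2 .
\]
Let $\eta\to0$ and apply (S2).
\end{proof}

\begin{theorem}\label{thm:skorohod}
The spaces $\DD([0,\infty))$ and $\DD([0,R])$, $R>0$, are ARs. They have the output-EDAP for every metric inducing the Skorohod topology.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:AR-EDAP}, only the first assertion needs proof. For $\DD([0,\infty))$ it follows from Lemmas \ref{lem:scale}, \ref{lem:sk-cont} and \ref{lem:sk-conv}.

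Let $\DD_0=\{f\in\DD([0,R]):f(R-)=f(R)=0\}$. Time changes preserve $f(R-)$ and $f(R)$. Hence
\[
 f\mapsto\big((f-f(R-))\one_{[0,R)},\,f(R-),\,f(R)\big)
\]
is a homeomorphism of $\DD([0,R])$ onto $\DD_0\times\R^2$. By (F2) it suffices to treat $\DD_0$.

Extension by zero, $f\mapsto\bar f$, maps $\DD_0$ continuously into $\DD([0,\infty))$. Put $\kappa_h(t)=\chi((R-t)/h)$ and
\[
 E'_h(f)=E_h(\bar f),\qquad D'_h(a)=(\kappa_hD_h(a))|_{[0,R]}\in\DD_0 .
\]
By (S1) and Lemma \ref{lem:sk-cont}, the product $\kappa_hD_h(a)$ depends continuously on $(a,h)$. It is continuous at $R$, so $D'_h(a)$ depends continuously on $(a,h)$ by (S2).

Let $f_n\to f$ in $\DD_0$ and $h_n\to0$. Then $g_n=D_{h_n}(E_{h_n}(\bar f_n))\to\bar f$, and $\bar f$ is continuous at $R$ with value $0$. So (S2) gives $d_R(g_n,f)\to0$, and (S1) gives $\sup_{[R-h_n,R]}|g_n|\to0$. It follows that $D'_{h_n}(E'_{h_n}(f_n))\to f$, and Lemma \ref{lem:scale} applies.
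\end{proof}

\begin{remark}
On $\DD([0,\infty))$, the proof provides explicit admissible decoders: extend a vector of $\R^{n^2}$ by zeros and apply $D_{1/n}$. The matching encoders take the first $n^2$ cell averages. On any bounded interval this truncation has no effect for large $n$.
\end{remark}

\section{Sharp universal operator approximation theorem}\label{sec:main}
We now characterize the conclusion of \cite[Theorem 4.5]{GF}, for which we introduce a name.

\begin{definition}[Universality]\label{def:universal}
A set $\FF$ of mappings between Euclidean spaces is a \emph{universal function approximator} if every continuous mapping from a compact subset of some $\R^k$ to some $\R^m$ is a uniform limit of members $\R^k\to\R^m$ of $\FF$. Encoders $E_n:\X\to\R^{k(n)}$ and decoders $D_n:\R^{m(n)}\to\Y$ form a \emph{universal} sequence $(E_n,D_n)$ if, for every such $\FF$ and every $G\in\CC(\X,\Y)$, there are $\varphi_n\in\FF$ with
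\[
 D_n\circ\varphi_n\circ E_n\cto G .
\]
\end{definition}

The key step is to recover an operator from the codes alone. We first do so at a fixed accuracy. A diagonal choice of accuracies would not suffice, since the neighborhoods on which the estimates hold may shrink. Instead we sum truncated differences, as in the classical proof that Baire class one is closed under uniform limits.

\begin{lemma}\label{lem:key}
Let $(E_n)$ be resolving on a separable metric space $\X$, let $\Z$ be a normed space and $g\in\CC(\X,\Z)$. Then there are continuous $\psi_n:\R^{k(n)}\to\Z$, each with values in a finite-dimensional subspace, such that $\psi_n\circ E_n\cto g$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} Fix $\eta>0$. We construct continuous mappings $\psi_n^\eta$ with finite-dimensional range such that every $x\in\X$ has a neighborhood $W$ with
\begin{equation}\label{eq:level}
 \|\psi_n^\eta(E_n(z))-g(x)\|<\eta\qquad\text{for all }z\in W
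\end{equation}
for all large $n$.

For $x\in\X$ choose $\varepsilon_x>0$ with $g(B_{\varepsilon_x}(x))\subseteq B_\eta(g(x))$, and let $U_x$ be given by Definition \ref{def:resolving} for $x$ and $\varepsilon_x$. By separability, a sequence $U_i=U_{x_i}$ covers $\X$. Let $(V_j)_{j\in\N}$ be a base of non-empty open sets. Choose $\delta_n>0$ below all positive numbers among $\dist(E_n(U_i),E_n(V_j))$, $i,j\le n$. On $\R^{k(n)}$ define
\[
 u_{i,n}(a)=\Big(1-\frac{\dist(a,E_n(U_i))}{\delta_n}\Big)_+,\qquad
 w_{i,n}=u_{i,n}\prod_{l<i}(1-u_{l,n}),\qquad
 \psi_n^\eta=\sum_{i\le n}w_{i,n}\,g(x_i).
\]

Let $x\in U_{i_0}$. Call $i\le i_0$ \emph{bad} if $\|g(x_i)-g(x)\|\ge\eta$. For bad $i$ we have $d(x_i,x)\ge\varepsilon_{x_i}$. By (R2) there is $V_{j(i)}\ni x$ with $\dist(E_n(U_i),E_n(V_{j(i)}))>0$ for large $n$. By the choice of $\delta_n$, the function $u_{i,n}$ then vanishes on $E_n(V_{j(i)})$ for large $n$.

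Let $W$ be the intersection of $U_{i_0}$ with these finitely many $V_{j(i)}$. For large $n$, on $E_n(W)$ we have $u_{i_0,n}=1$. Hence the weights $w_{i,n}$ with $i\le i_0$ sum to one there, and those with $i>i_0$ or with bad $i$ vanish. So $\psi_n^\eta$ maps $E_n(W)$ into the convex set $B_\eta(g(x))$, which is \eqref{eq:level}.

\textbf{Step 2.} Write $\psi_{l,n}$ for $\psi_n^\eta$ with $\eta=2^{-l}$. Let $P_l(v)=v/\max\{1,2^{l-1}\|v\|\}$ be the radial retraction onto the closed ball of radius $2^{1-l}$, and put
\[
 \psi_n=\psi_{1,n}+\sum_{l=1}^{n}P_l\circ(\psi_{l+1,n}-\psi_{l,n}).
\]
This mapping is continuous and has finite-dimensional range. Fix $x\in\X$ and $L\in\N$. There are a neighborhood $W$ of $x$ and $N\ge L$ such that \eqref{eq:level} holds for $\eta=2^{-1},\dots,2^{-L}$ and all $n\ge N$. On $E_n(W)$, the differences with $l<L$ then have norm below $2^{1-l}$. They are not truncated, and the sum telescopes. Therefore
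\[
 \|\psi_n(E_n(z))-g(x)\|\le\|\psi_{L,n}(E_n(z))-g(x)\|+\sum_{l\ge L}2^{1-l}<5\cdot2^{-L}
\]
for $z\in W$ and $n\ge N$. Lemma \ref{lem:cc} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\X$ be a separable metric space with arbitrary mappings $E_n:\X\to\R^{k(n)}$. Let $\Y$ be a metric space with admissible decoders $D_n$.
\begin{enumerate}[(i)]
\item If $(E_n,D_n)$ is universal and $\Y$ has at least two points, then $(E_n)$ is resolving.
\item If $(E_n)$ is resolving and $\X$ or $\Y$ is an ANR, then $(E_n,D_n)$ is universal.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $E_n^\Y$ be continuous with $D_n\circ E_n^\Y\cto\id$.

(i) Some $D_n$ is non-constant, so there is a path $\gamma:[0,1]\to\Y$ with endpoints $y_0\neq y_1$. Put $\beta=d(y_0,y_1)/3$. By Tietze's theorem, the compactly supported continuous mappings form a universal function approximator $\FF$. Fix $x\in\X$ and $\varepsilon>0$, and consider
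\[
 G(z)=\gamma\big(\min\{1,d(z,x)/\varepsilon\}\big),\qquad G'(z)=y_1 .
\]
Choose $\varphi_n,\varphi_n'\in\FF$ for $G$ and $G'$ as in Definition \ref{def:universal}. By Lemma \ref{lem:cc} there is an open $U\ni x$ such that, for large $n$,
\[
 (D_n\circ\varphi_n)(E_n(U))\subseteq B_\beta(y_0),\qquad (D_n\circ\varphi'_n)(E_n(U))\subseteq B_\beta(y_1).
\]
Thus $\varphi_n$ and $\varphi'_n$ differ at every point of $E_n(U)$. This set lies in the union of their supports, which gives (R1).

If $d(x,x')\ge\varepsilon$, then $G(x')=y_1$. So $x'$ has a neighborhood $U'$ with $(D_n\circ\varphi_n)(E_n(U'))\subseteq B_\beta(y_1)$ for large $n$. As $D_n\circ\varphi_n$ is continuous, the closures of $E_n(U)$ and $E_n(U')$ are disjoint. The first is compact, so their distance is positive. This is (R2).

(ii) Let $\FF$ and $G$ be given. We first write $G=\tilde G\circ g$ with continuous $g:\X\to O$ and $\tilde G:O\to\Y$, where $O$ is open in a normed space $\Z$. To do so, embed the space that is an ANR by (F1), and let $\rho$ retract an open set $O$ onto it. If this space is $\Y$, take $g=G$ and $\tilde G=\rho$. If it is $\X$, let $g$ be the inclusion and $\tilde G=G\circ\rho$.

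Take $\psi_n$ from Lemma \ref{lem:key} for $g$, and $r(n)$ from Lemma \ref{lem:resolving}(iii). The set
\[
 A_n=\{a\in\R^{k(n)}:\ |a|\le r(n),\ \dist(\psi_n(a),\Z\setminus O)\ge1/n\}
\]
is compact, and $\Psi_n=\tilde G\circ\psi_n:A_n\to\Y$ is continuous. If $x_n\to x$, then $\psi_n(E_n(x_n))\to g(x)\in O$. Hence
\begin{equation}\label{eq:bridge}
 E_n(x_n)\in A_n\text{ for large }n,\qquad \Psi_n(E_n(x_n))\to G(x).
\end{equation}

The mapping $E_n^\Y\circ\Psi_n$ is continuous on $A_n$, and $D_n$ is uniformly continuous on the closed $1$-neighborhood of its compact range. We can therefore choose $\varphi_n\in\FF$ with
\[
 d\big(D_n(\varphi_n(a)),\,(D_n\circ E_n^\Y)(\Psi_n(a))\big)\le1/n\qquad\text{for all }a\in A_n .
\]
Let $x_n\to x$. By \eqref{eq:bridge} and Lemma \ref{lem:cc}, $(D_n\circ E_n^\Y)(\Psi_n(E_n(x_n)))\to G(x)$. Hence also $(D_n\circ\varphi_n\circ E_n)(x_n)\to G(x)$, and Lemma \ref{lem:cc} gives the claim.
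\end{proof}

\begin{remark}
For encoders from the input-EDAP, \eqref{eq:bridge} holds with $A_n=\{a\in\overline{E_n(\X)}:|a|\le r(n)\}$ and $\Psi_n=G\circ D_n^\X$. The last paragraph of the proof is then the argument of \cite[Theorem 4.5]{GF}, and it recovers that theorem without uniform continuity of the decoders. In part (i), the special choice of $\FF$ was needed only for (R1). If the $E_n$ are bounded on bounded sets, approximability of all $G$ with a single class $\FF$ of continuous networks already forces $(E_n)$ to be resolving.
\end{remark}

Operators defined on a subset are treated in \cite[Corollary 4.8]{GF} when the subset is closed and $\Y$ is a locally convex vector space. Lemma \ref{lem:resolving}(ii) and Theorem \ref{thm:main}(ii) give the following extension, in which $G$ need not extend continuously to $\X$.

\begin{corollary}\label{cor:subsets}
Let $(E_n)$ be resolving on a separable metric space $\X$, let $\Y$ be an AR with admissible decoders $D_n$, and let $\FF$ be a universal function approximator. For every subset $M\subseteq\X$ and every $G\in\CC(M,\Y)$ there are $\varphi_n\in\FF$ with $D_n\circ\varphi_n\circ E_n\cto G$ on $M$.
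\end{corollary}

\subsection{Characterization of the output spaces}
The retract hypothesis on $\Y$ turns out to be necessary. Recall that every separable AR has admissible decoders by Theorem \ref{thm:AR-EDAP}.

\begin{theorem}\label{thm:output}
Let $\Y$ be a Polish space and let $D_n:\R^{m(n)}\to\Y$ be continuous. The following are equivalent.
\begin{enumerate}[(i)]
\item $(E_n,D_n)$ is universal for all resolving encoders $E_n$ on all separable metric spaces.
\item The same holds for all resolving encoders such that each $E_n$ is bounded and Lipschitz.
\item $\Y$ is an AR and $(D_n)$ is admissible.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:main}(ii) shows that (iii) implies (i), and (i) implies (ii). Assume (ii), and let $\FF$ consist of all continuous mappings. Applying (ii) to $G=\id$ and the distance encoders on $\Y$ shows that $(D_n)$ is admissible.

By Lemma \ref{lem:cc} we may equip $\Y$ with a complete metric. By (F1) and completion, $\Y$ is then a closed subset of a separable Banach space $\Z$. Choose a sequence $(z_k)$ all of whose tails are dense in $\Z$, and points $y_k\in\Y$ with $\|y_k-z_k\|<\dist(z_k,\Y)+1/k$. Define
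\[
 \X=(\Y\times\{0\})\cup\{(z_k,1/k):k\in\N\}\subseteq\Z\times\R,\qquad G(y,0)=y,\quad G(z_k,1/k)=y_k .
\]
The points $(z_k,1/k)$ are isolated in $\X$, and $\|y_k-y\|\le2\|z_k-y\|+1/k$ for $y\in\Y$. So $G$ is continuous.

Let $E_n$ be distance encoders of $\Z\times\R$. Their restrictions to $\X$ are resolving, bounded and Lipschitz. By (ii) there are continuous $\varphi_n$ such that $G_n=D_n\circ\varphi_n\circ E_n\cto G$ on $\X$. Each $G_n$ is defined and continuous on all of $\Z\times\R$, with values in the compact set $L_n=D_n(\varphi_n([0,1]^n))\subseteq\Y$. Put $r_n(z)=G_n(z,0)$.

Let $y\in\Y$ and $\varepsilon>0$. There are $\delta>0$ and $N$ such that $G_n$ maps $\X\cap B_\delta((y,0))$ into $B_\varepsilon(y)$ for $n\ge N$. Every $(z,0)$ with $\|z-y\|<\delta$ is a limit of points $(z_k,1/k)$ of this set. By continuity, $\|r_n(z)-y\|\le\varepsilon$ for these $z$ and all $n\ge N$. This is \eqref{eq:asymptotic}, and Theorem \ref{thm:asymptotic} shows that $\Y$ is an AR.
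\end{proof}

\begin{remark}\label{rem:fan}
The ANR hypothesis cannot be deleted from Theorem \ref{thm:main}(ii). Let $\Y\subset\R^2$ be the union of the segments from $(0,1)$ to $(0,0)$ and to the points $(1/k,0)$, $k\in\N$. This compact set retracts onto finite unions of its segments by mappings uniformly close to the identity. These finite unions are retracts of the plane, so $\Y$ has admissible decoders. But $\Y$ is not locally connected, hence not an AR. By Theorem \ref{thm:output}, some resolving encoders fail for it.
\end{remark}

\subsection{Linear encoders and decoders}
For linear architectures both conditions become explicit, and no approximation property of the spaces is involved.

\begin{theorem}\label{thm:linear}
Let $\X$ be a separable normed space and $\Y\neq\{0\}$ a normed space. Let the $E_n$ be bounded and linear and the $D_n$ linear. Then $(E_n,D_n)$ is universal if and only if \eqref{eq:norming} holds for some $c>0$ and $\dist(y,D_n(\R^{m(n)}))\to0$ for every $y\in\Y$.
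\end{theorem}
\begin{proof}
Constant operators show that the condition on the ranges is necessary. If it holds, $(D_n)$ is admissible by Lemma \ref{lem:decoders}. Since $\Y$ is an AR, Theorem \ref{thm:main} and Proposition \ref{prop:norming} give the assertion.
\end{proof}

This locates the gap between (A) and (B). Recall that a subspace $V\subseteq\X^*$ is \emph{norming} if there is $c>0$ with $\sup\{\ell(x):\ell\in V,\|\ell\|\le1\}\ge c\|x\|$ for all $x$.

\begin{corollary}\label{cor:AB}
Let $\X$ be a separable normed space, $\ell_1,\ell_2,\ldots\in\X^*$, and let $\FF$ be a universal function approximator. Let $S$ consist of the real-valued mappings $\varphi\circ(\ell_1,\dots,\ell_k)$ with $k\in\N$ and $\varphi\in\FF$. Then $S$ satisfies \textup{(A)} if and only if the $\ell_j$ separate points. It satisfies \textup{(B)} if and only if their span is norming.
\end{corollary}
\begin{proof}
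If the $\ell_j$ separate points, polynomials in them are dense in $\CC(K,\R)$ for each compact $K$ by the Stone--Weierstrass theorem, which gives (A). Two-point sets give the converse.

Put $E_k=(\ell_1,\dots,\ell_k)$. By the Hahn--Banach theorem,
\[
 \dist(x,\ker E_k)=\sup\{\ell(x):\ell\in\operatorname{span}\{\ell_1,\dots,\ell_k\},\ \|\ell\|\le1\}.
\]
So the span is norming exactly when \eqref{eq:norming} holds, and then Theorem \ref{thm:linear} gives (B). Conversely, let $G_n=\varphi_n\circ E_{k_n}\cto\|\cdot\|$. There is $c>0$ with $G_n<1/2$ on $B_c(0)$ for large $n$. For a unit vector $x$ we eventually have $G_n(x)>1/2$. Then $E_{k_n}x\notin E_{k_n}(B_c(0))$, that is, $\dist(x,\ker E_{k_n})\ge c$. Hence the span is norming.
\end{proof}

\begin{remark}
Here is a version of Mazurkiewicz's classical example of a separating, non-norming family. On $c_0(\N\times\N_0)$ take $\ell_{k,j}(x)=x_{k,0}-kx_{k,j}$ for $k,j\ge1$. These functionals separate points because $x_{k,j}\to0$ as $j\to\infty$. Any finitely many of them vanish on $e_{k,0}+k^{-1}\sum_{j=1}^Je_{k,j}$ for large $J$. So the unit vector $e_{k,0}$ stays within $1/k$ of all kernels. ReLU networks of these measurements therefore satisfy (A) but not (B).

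By a theorem of Davis and Lindenstrauss \cite{DL}, the dual of a Banach space $\X$ has a separating, non-norming subspace if and only if $\dim\X^{**}/\X=\infty$. For separable $\X$, such a subspace contains a separating sequence. Thus, on a separable Banach space, (A) implies (B) for all classes in Corollary \ref{cor:AB} if and only if $\dim\X^{**}/\X<\infty$.
\end{remark}

\section{Applications}\label{sec:applications}
In this section $\FF$ is a universal function approximator, $\Y$ is a separable normed space, and $S_\Y\subseteq\Y$ is dense. In applications, $\FF$ contains the branch networks and $S_\Y$ the trunk networks.

\subsection{Classical DeepONets}
Classical DeepONets encode a function by its values at finitely many points. Among normed spaces, \cite{GF} verifies the input-EDAP of sampling encoders for the supremum norm, and for the $\CC^1$-norm on an interval if derivatives are sampled. Our criterion handles stronger norms using function values only, and no interpolation operator has to be constructed.

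\begin{corollary}
Let $\Omega$ be a compact metric space and $\X\subseteq\CC(\Omega,\R)$ a separable normed space whose unit ball is uniformly bounded and equicontinuous. Assume that $\|f\|\le\liminf\|f_n\|$ whenever $f_n,f\in\X$ and $f_n\to f$ uniformly. Let $E_n$ sample on a finite $\varepsilon_n$-net of $\Omega$, where $\varepsilon_n\to0$, and let $(y_i)\subseteq S_\Y$ be dense in $\Y$. Then for every $M\subseteq\X$ and $G\in\CC(M,\Y)$ there are $\varphi_n\in\FF$ with
\[
 \sum_{i=1}^n\varphi_{n,i}(E_n(\cdot))\,y_i\cto G\quad\text{on }M .
\]
\end{corollary}
\begin{proof}
Suppose that $\|f-g_n\|\le C$ with $g_n\in\ker E_n$ along a subsequence. The $g_n$ are equicontinuous and vanish on $\varepsilon_n$-nets, so they tend to $0$ uniformly. Hence $\|f\|\le C$. This proves \eqref{eq:norming} with $c=1$. Now apply Proposition \ref{prop:norming}, Lemma \ref{lem:decoders} and Corollary \ref{cor:subsets}.
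\end{proof}

The assumptions hold for $\CC^k([0,1]^d)$ with $k\ge1$, and for $W^{k,p}((0,1)^d)$ with $1<p<\infty$ and $kp>d$. Indeed, these spaces embed into Hölder spaces, and the norm of each derivative is a supremum of integrals of $f$ against derivatives of test functions.

\subsection{MIONets}
Low-rank MIONets \cite{Jin} process each input by its own network and multiply the results coordinatewise. Statement (A) for them is proved in \cite{Jin} and \cite[Theorem 5.6]{GF} by separating variables on compact subsets of the input spaces. We separate variables in the code space instead, which removes the dependence on the compact set.

\begin{theorem}\label{thm:mionet}
Let $\X_1,\dots,\X_N$ be separable metric spaces with resolving encoders $E_n^{(j)}$. For every $G\in\CC(\X_1\times\dots\times\X_N,\Y)$ there are $p_n\in\N$, mappings $\varphi_n^{(j)}\in\FF$ with values in $\R^{p_n}$, and $y_{n,i}\in S_\Y$ such that
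\[
 \sum_{i=1}^{p_n}\Big(\prod_{j=1}^N\varphi^{(j)}_{n,i}\big(E_n^{(j)}(x_j)\big)\Big)y_{n,i}\longrightarrow G(x_1,\dots,x_N)
\]
uniformly on every compact subset of $\X_1\times\dots\times\X_N$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:resolving}, the product encoders $E_n$ are resolving and have radii $r(n)$. Take $\psi_n$ from Lemma \ref{lem:key} for $g=G$. Let $A_n$ be the product of the closed balls of radius $r(n)$ around $0$ in the $N$ code spaces. Since $\psi_n$ has finite-dimensional range, the Stone--Weierstrass theorem approximates it on $A_n$ within $1/n$ by a finite sum
\[
 \sum_{i\le p_n}\Big(\prod_jv_i^{(j)}(a_j)\Big)y_i
\]
with continuous real functions $v_i^{(j)}$ and $y_i\in\Y$. At the cost of another $1/n$, replace each $(v_i^{(j)})_{i\le p_n}$ by a member of $\FF$ and each $y_i$ by a member of $S_\Y$. Call the resulting MIONet $G_n$. If $x^n\to x$ in the product space, then $E_n(x^n)\in A_n$ for large $n$. So $G_n(x^n)$ is within $2/n$ of $\psi_n(E_n(x^n))$, which tends to $G(x)$. Lemma \ref{lem:cc} gives $G_n\cto G$.
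\end{proof}

\section{Conclusion}
Approximation by one sequence of encoder-decoder architectures on all compact sets is governed by two conditions. The encoders must be resolving, which for linear measurements is a norming condition. A Polish output space that is to work with all resolving encoders must be an absolute retract. With admissible decoders, which exist on every separable absolute retract, these conditions are also sufficient. Wasserstein and Skorohod spaces can therefore be used on both sides of the architecture.

If neither space is an ANR, resolving encoders remain necessary but need not suffice (Remark \ref{rem:fan}). The input-EDAP of \cite{GF} is still sufficient in that case, and we do not have an exact criterion. Our results are also qualitative. It would be of interest to derive approximation rates from lower bounds on the distances in (R2).

\end{document}
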